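# A Levenberg–Marquardt method with a dimension-free radius of convergence for equations with a random Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard local theory of Newton-type methods applies in a ball whose radius is proportional to the smallest nonzero singular value of the Jacobian. For random problems this radius vanishes as the dimension grows, yet the Levenberg–Marquardt method has been observed to remain robust on them. We consider $p$ equations in $p$ unknowns with a Lipschitz second derivative, and a solution at which the Jacobian has singular values $0<s_1\le\dots\le s_p$ and independent, uniformly random left and right singular bases. The nonlinear terms and the starting point are fixed but arbitrary. We prove that the Levenberg–Marquardt method with its regularization centered at the starting point (the iteratively regularized Gauss–Newton method) converges to this solution, with any prescribed probability less than one, from a distance governed by $\max_i i/(ps_i)$ rather than by $1/s_1$. For a Gaussian Jacobian, the radius and the linear rate are independent of $p$. No method can improve this radius by more than a constant factor, while the Newton method can miss the solution from distances just above $p^{-1/2}$. The usual Levenberg–Marquardt method with geometrically decreasing parameters reaches the region of quadratic convergence from distances smaller than the dimension-free radius only by a nearly logarithmic factor. We also treat Lagrange systems of quadratic problems with Gaussian quadratic terms and a well-scaled linear part of the constraints. For regular constraints, the fixed-center method converges from random starting points at distance of order $1/\log p$. If the rank deficiency is proportional to $p$, the usual method converges from every point of a ball whose radius does not depend on $p$.

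**Keywords** Newton-type methods · Levenberg–Marquardt method · radius of convergence · random equations · degenerate constraints

**Mathematics Subject Classification** 65H10 · 65K05 · 90C30 · 60B20

## 1 Introduction

Let $\bar z$ be a solution of the equation
$$\Phi(z)=0, \tag{1}$$
where $\Phi:\mathbb R^p\to\mathbb R^p$ is twice differentiable and $p\ge2$. Set $J=\Phi'(\bar z)$ and $B=\Phi''(\bar z)/2$, and write
$$\Phi(\bar z+u)=Ju+B[u,u]+R(u). \tag{2}$$
We assume throughout that $\|B\|\le\beta$ for some $\beta>0$, and that $\Phi''$ is Lipschitz-continuous with constant $2\gamma$. Thus $R(0)=0$, $R'(0)=0$, and
$$\|R'(u)-R'(u')\|\le\gamma(\|u\|+\|u'\|)\|u-u'\|. \tag{3}$$

Given an iterate $z^k$, a parameter $\sigma_k>0$ and a center $y^k$, a Levenberg–Marquardt iteration defines $z^{k+1}$ as the solution of
$$\text{minimize}\quad\|\Phi(z^k)+\Phi'(z^k)(z-z^k)\|^2+\sigma_k\|z-y^k\|^2,\qquad z\in\mathbb R^p. \tag{4}$$
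The *usual* method takes $y^k=z^k$. The *fixed-center* method takes $y^k=z^0$. It is due to Bakushinskii [5], and is also known as the iteratively regularized Gauss–Newton method.

Izmailov, Solodov and Uskov [12, Section 2] applied the usual method to Lagrange systems of randomly generated degenerate optimization problems. They found it much more robust than the Newton method and its stabilized versions. Moreover, it was the only method tested whose robustness barely changed as the dimension grew. This finding was their reason for globalizing the method, but it was left unexplained.

Existing local theory does not account for such behavior. Call $J$ *Gaussian* if its entries are independent $N(0,1/p)$ variables. Then $\|J\|$ is close to 2, while the smallest singular value $s_1$ is of order $1/p$. The Kantorovich theorem and the results based on a Lipschitzian error bound [8, 9, 19] give a radius of order $s_1/\beta$, that is, $1/(\beta p)$. Hölderian error bounds [1] have their own constants and neighborhoods, and mesh-independence results [3] assume uniformly bounded inverses.

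The theory of ill-posed problems [13] avoids $s_1$, but it needs either a source condition or a restriction on the nonlinearity. The source condition $z^0-\bar z=J^\top w$ with $\beta\|w\|$ small allows distances of order $p^{-1/2}$ only. The tangential cone condition cannot hold in a ball containing two nonsingular solutions, and we shall see that a second solution can lie at distance $p^{-1/2}$.

Large basins of attraction are known for overdetermined random systems, such as those of phase retrieval [7], where the Jacobian is well conditioned. Montanari and Subag [15] compute some solution of an underdetermined random polynomial system. Our concern is convergence to a given solution of a square, ill-conditioned system.

We show that if the singular vectors of $J$ are in general position, the role of $1/s_1$ is taken by
$$\kappa=\max_{1\le i\le p}\frac{i}{ps_i},\qquad\text{which satisfies}\qquad \kappa\le\kappa_1:=\frac1p\sum_{i=1}^p\frac1{s_i}\le\frac1{s_1}. \tag{5}$$
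Here $0<s_1\le\dots\le s_p$ are the singular values of $J$. Specifically, let the two singular bases be independent and uniformly random. Then the fixed-center method converges to $\bar z$ from distance $\delta$, with high probability, once $\kappa(\beta\delta+\gamma\delta^2)$ is small. Nothing is required of the nonlinear terms beyond the bounds above and their independence of $J$. For Gaussian $J$, the quantity $\kappa$ is bounded in probability, and so neither the radius nor the rate depends on $p$. We are not aware of an earlier result of this kind for square systems.

Section 2 shows that the Newton method lacks this property, and that the radius is optimal in order. Sections 3 and 4 give a deterministic convergence theorem, whose hypotheses are verified for random singular vectors in Section 5. Section 6 deals with the usual method, and Section 7 with Lagrange systems. Our parameter rules differ from the rule $\sigma_k=\|\Phi(z^k)\|^2$ used in the experiments of [12], and our random problems are a Gaussian variant of those used there.

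We finish this section with some conventions. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the induced norm of a multilinear mapping. The matrix of $v\mapsto B[u,v]$ is $B[u]$. The letters $c$ and $C$ stand for positive constants that may change from line to line; they are absolute unless stated otherwise. In the proofs of Sections 3–6 we take $\bar z=0$.

## 2 Local behavior of the Newton method, and a limit for all methods

Let $J$ be Gaussian, let $a$ be the first coordinate vector, and let $S$ be a symmetric orthogonal matrix. Consider
$$\Phi(\bar z+u)=Ju+\langle Su,u\rangle a, \tag{6}$$
for which $\beta=1$ and $\gamma=0$. Set $q=J^{-1}a$. Then $1/\|q\|$ is the distance from the first row of $J$ to the span of the other rows. Hence $\|q\|=\sqrt p/|g|$, where $g$ is standard normal. The direction of $q$ is uniformly distributed. Besides $\bar z$, equation (1) has the solution $\bar z-q/\langle Sq,q\rangle$.

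**Proposition 1** *Let $\bar z=0$, let $z^0$ be fixed with $\|z^0\|=\delta$, and let $S=I-2z^0(z^0)^\top/\delta^2$. If $p\to\infty$, $\delta\to0$ and $\delta\sqrt p\to\infty$, then with probability tending to one the Newton method for (6), started at $z^0$, converges to a solution different from $\bar z$.*

*Proof* By the Sherman–Morrison formula, the Newton iteration is
$$z^{k+1}=\frac{\langle Sz^k,z^k\rangle}{1+2\langle Sz^k,q\rangle}\,q .$$
For $k\ge1$ write $z^k=\tau_kq/\langle Sq,q\rangle$. Then
$$\tau_1=-\frac{\delta^2\langle Sq,q\rangle}{1-2\langle z^0,q\rangle},\qquad \tau_{k+1}+1=\frac{(\tau_k+1)^2}{1+2\tau_k}.$$
In probability, $\langle z^0,q\rangle\to0$, $\langle Sq,q\rangle/\|q\|^2\to1$, and $\delta\|q\|\to\infty$. Thus $\tau_1<-1$ with probability tending to one, and in that case $\tau_k\to-1$. □

Note that $\|z^1\|$ is of order $\delta^2\sqrt p$. For $\delta\gg p^{-1/4}$, the first Newton step therefore moves far away from both solutions.

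The next result applies to any method, even one that knows $\Phi$ completely. The starting point is the origin, and its distance to $\bar z$ is close to $\delta$.

**Proposition 2** *Let $S=I$ in (6), and let $\bar z\sim N(0,\delta^2I/p)$ be independent of $J$. Then any measurable function of $\Phi$ equals $\bar z$ with probability at most $1/2+1/(2\pi\delta)$.*

*Proof* Set $\bar z'=\bar z-q/\|q\|^2$ and $J'=J(I-2qq^\top/\|q\|^2)$. Direct substitution gives
$$\Phi(\bar z'+u)=J'u+\|u\|^2a .$$
Thus the pairs $(J,\bar z)$ and $(J',\bar z')$ define the same mapping, and the function in question is correct for at most one of them.

Passing from $J$ to $J'$ reflects the first row in the span of the other rows. This is an involution preserving the distribution of $J$. Given $J$, the total variation distance between the distributions of $\bar z$ and $\bar z'$ is at most $|g|/(\delta\sqrt{2\pi})$, which has expectation $1/(\pi\delta)$. So the probabilities of being correct for the two pairs differ by at most $1/(\pi\delta)$, and their sum is at most one. □

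## 3 The Levenberg–Marquardt algorithm with a fixed center

We consider the following scheme.

**Algorithm 1** Choose $z^0\in\mathbb R^p$ and $\sigma_0>0$, and set $k=0$.

1. Compute $z^{k+1}$ as the solution of (4) with $y^k=z^0$.
2. Set $\sigma_{k+1}=\sigma_k/4$, increase $k$ by 1, and go to step 1.

Each iteration solves one positive definite linear system. The only requirement on $\sigma_0$ will be a lower bound, which always holds if $\sigma_0\ge\|J\|^2$.

For the analysis, we write the iteration as a symmetric system in $W=\mathbb R^p\times\mathbb R^p$. For $t\ge0$ define
$$K_t(u,w)=(tu+J^\top w,\ Ju-tw),$$
$$T[(u,w),(u',w')]=(B[u]^\top w'+B[u']^\top w,\ B[u,u']).$$
The operator $K_t$ is symmetric, and so is the trilinear form $\langle T[X_1,X_2],X_3\rangle$.

Let $t=\sqrt{\sigma_k}$, $u=z^k-\bar z$, $u^+=z^{k+1}-\bar z$, and $w=(\Phi(z^k)+\Phi'(z^k)(u^+-u))/t$. Put
$$X=(u,0),\qquad Z=(u^+,w),\qquad Y=(z^0-\bar z,0).$$
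By (2), the optimality condition for (4) and the definition of $w$ together read
$$K_tZ=tY+\Psi(X,Z),\qquad \Psi(X,Z)=T[X,X-2Z]+G(X,Z), \tag{7}$$
where
$$G(X,Z)=\big(-R'(u)^\top w,\ R'(u)(u-u^+)-R(u)\big).$$
For the usual method, (7) holds with $X$ in place of $Y$.

We next say what general position means. Let $J$ be nonsingular, with $Jv_r=s_rw_r$ for orthonormal bases $\{v_r\}$ and $\{w_r\}$. For $j=0,1,\dots$, let $E_j$ and $F_j$ be the spans of the vectors $v_r$ and $w_r$, respectively, with $r\le\min\{2^j,p\}$. Set
$$W_j=E_j\times F_j,\qquad \mu_j=2^j/p .$$
Let $P_{\le j}$ be the orthogonal projector onto $W_j$, and let $P_j=P_{\le j}-P_{\le j-1}$, where $P_{\le-1}=0$. These projectors commute with $K_t$. We write $Z_{\le j}=P_{\le j}Z$, $Z_j=P_jZ$ and $Z_{>j}=Z-Z_{\le j}$, and we define
$$\varphi(Z)=\sup_{j\ge0}\|Z_{\le j}\|/\sqrt{\mu_j}.$$

The following conditions involve constants $\Lambda>0$, $\Delta>0$ and $\bar\kappa\ge\kappa$.

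**(C1)** It holds that $\varphi(Y)\le\Delta$, and $\|P_{\le j}T[X_1,X_2]\|\le\Lambda\sqrt{\mu_j}$ for all $j$ and all unit vectors $X_1,X_2\in W_j$.

**(C2)** There are $\pi_j\ge0$ with $\sum_j\pi_j\le\bar\kappa$ such that, with $\theta_{ij}=\bar\kappa2^{(i-j)/4}+\pi_j$, for all $i<j$ and all unit vectors $X_1,\dots,X_4\in W_i$,
$$|\langle Y,K_0^{-1}P_jT[X_1,X_2]\rangle|\le\Delta\Lambda\theta_{ij},\qquad |\langle T[X_3,X_4],K_0^{-1}P_jT[X_1,X_2]\rangle|\le\Lambda^2\theta_{ij}.$$

Condition (C1) says that neither the initial error nor the quadratic term is concentrated on the directions with small singular values. Condition (C2) asks for cancellation when the quadratic term is applied to a Newton correction. It serves only to replace $\kappa_1$ by $\kappa$, as the next remark shows.

*Remark 1* If $\bar\kappa\ge5\kappa_1$, then (C1) implies (C2). Indeed, by (C1) both inequalities hold with $\pi_j=\mu_j\|K_0^{-1}P_j\|$. We have $\pi_0=1/(ps_1)$. For $j\ge1$, the number $\pi_j$ is at most $4/p$ times the sum of $1/s_r$ over $2^{j-2}<r\le\min\{2^{j-1},p\}$. Hence $\sum_j\pi_j\le5\kappa_1$.

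## 4 Convergence properties

Throughout this section we assume (C1) and (C2). The iterates are measured in a norm that changes with the regularization parameter.

Given $t>0$, set $\mu=\min\{1,\bar\kappa t\}$. Let $m$ be the smallest $j\ge0$ with $\mu_j\ge\mu$, and let $a_j=\sqrt{\mu/\mu_j}$ for $j\ge m$. Thus $a_m\le1$ and $a_{j+1}=a_j/\sqrt2$. Define the seminorms
$$[Z]_j=\max\{|\langle T[X,X'],Z\rangle|\ :\ X,X'\in W_j,\ \|X\|=\|X'\|=1\}$$
and the norm
$$|Z|_t=\max\left\{\|Z\|,\ \ \sup_{j\ge m}\frac{\|Z_{>j}\|}{a_j},\ \ \sup_{j\ge m}\frac{[Z_{>j}]_j}{\Lambda\sqrt\mu}\right\}. \tag{8}$$
If $\bar\kappa t\ge1$, then $W_m=W$, and this is the Euclidean norm.

The last term in (8) measures how components with large singular values act, through $T$, on those with small ones. Estimating it from the sizes of these components would cost a factor $\log p$. We instead use the form in which the iteration produces them, together with (C2). This device is borrowed from paracontrolled calculus [10].

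We record three facts. First, by (C1),
$$[Z]_h\le\Lambda\sqrt{\mu_j}\,\|Z\|\qquad\text{for }Z\in W_j,\ h\le j. \tag{9}$$

Second, for $j>m$,
$$\|K_t^{-1}P_{\le m}\|\le\frac{2\bar\kappa}{\mu_m},\qquad \|K_t^{-1}P_j\|\le\|K_0^{-1}P_j\|\le\frac{2\bar\kappa}{\mu_j},\qquad \|(K_t^{-1}-K_0^{-1})P_j\|\le\frac{4\bar\kappa a_j^2}{\mu_j}. \tag{10}$$
Indeed, the eigenvalues of $K_t$ are $\pm\sqrt{t^2+s_r^2}$, and $s_r\ge r/(p\bar\kappa)$. This gives the middle estimate, and also the first one when $m=0$. When $m\ge1$, the first estimate follows from $\mu_m<2\bar\kappa t$. The last one follows from the resolvent identity and $\|K_t-K_0\|=t$, since $P_j\ne0$ for some $j>m$ implies $\mu=\bar\kappa t$.

Third, $\sum_{i>j}a_i^2=a_j^2$. Therefore, if $\|Z_{\le m}\|\le\eta$ and $\|Z_j\|\le\eta a_j$ for all $j>m$, then the first two terms in (8) are at most $\sqrt2\eta$.

**Lemma 1** *The following hold for all $t>0$.*

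*(a) $|K_t^{-1}X|_t\le C\bar\kappa\|X\|/\mu$ for all $X\in W$.*

*(b) $\|tK_t^{-1}X\|\le C\sqrt\mu\,\varphi(X)$ for all $X\in W$, and $|tK_t^{-1}Y|_t\le C\Delta\sqrt\mu$.*

*(c) $|(u,0)|_{t/2}\le4|(u,w)|_t$ for all $(u,w)\in W$.*

*Proof* (a) Let $Z=K_t^{-1}X$ and $\eta=2\bar\kappa\|X\|/\mu$. By (10), $\|Z_{\le m}\|\le\eta$ and $\|Z_j\|\le\eta a_j^2$ for $j>m$. By (9), for $h\ge m$,
$$[Z_{>h}]_h\le\Lambda\sqrt\mu\,\eta\sum_{j>h}a_j\le C\Lambda\sqrt\mu\,\eta .$$

(b) If $\bar\kappa t\ge1$, both claims follow from $\|tK_t^{-1}\|\le1$ and $\|X\|\le\sqrt2\varphi(X)$. Otherwise $t=\mu/\bar\kappa$. By (10), the vector $Z=tK_t^{-1}X$ then satisfies $\|Z_{\le m}\|\le2\sqrt\mu\varphi(X)$ and $\|Z_j\|\le2\sqrt\mu\varphi(X)a_j$ for $j>m$. This bounds the first two terms in (8).

For $X=Y$ and $j>h\ge m$, write $Z_j=tK_0^{-1}Y_j+Z'_j$. By (10), $\|Z_j'\|\le4\Delta\mu a_j^2/\sqrt{\mu_j}$. Applying (C2) to the first summand and (9) to the second, we obtain
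$$[Z_{>h}]_h\le\sum_{j>h}\big(t\Delta\Lambda\theta_{hj}+4\Delta\Lambda\mu a_j^2\big)\le C\Delta\Lambda\mu .$$

(c) Applying the reflection $(u,w)\mapsto(u,-w)$ to all three arguments of $\langle T[\cdot,\cdot],\cdot\rangle$ changes only its sign. So this reflection preserves $|\cdot|_t$, whence $|(u,0)|_t\le|(u,w)|_t$.

Replacing $t$ by $t/2$ decreases $\mu$ by a factor of at most 2, and $m$ by at most 1. The terms in (8) with $j\ge m$ grow by at most $\sqrt2$. If the index $m-1$ appears, then $\mu_m<2\mu$. The new second term is then at most $\sqrt2\|Z\|$, and by (9),
$$[Z_{>m-1}]_{m-1}\le[Z_m]_m+[Z_{>m}]_m\le(\sqrt2+1)\Lambda\sqrt\mu\,|Z|_t .$$
Since $\sqrt2(\sqrt2+1)<4$, the claim follows. □

The next lemma is the main estimate.

**Lemma 2** *For all $t>0$ and $X,X'\in W$,*
$$|K_t^{-1}T[X,X']|_t\le C\,\frac{\Lambda\bar\kappa}{\sqrt\mu}\,|X|_t|X'|_t .$$

*Proof* Let $|X|_t=|X'|_t=1$. For $j\ge m$ we have
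$$T[X,X']-T[X_{\le j},X'_{\le j}]=T[X_{>j},X'_{\le j}]+T[X_{\le j},X'_{>j}]+\sum_{i>j}\big(T[X_{>i},X'_i]+T[X_i,X'_{>i}]+T[X_i,X'_i]\big).$$
Take the inner product with a unit vector in $W_j$. By the last term in (8), each of the first two summands contributes at most $\Lambda\sqrt\mu$.

For $i>j$ we have $\|X_i\|,\|X_i'\|\le a_{i-1}$. Hence each of the first two terms under the sum contributes at most $\Lambda\sqrt\mu\,a_{i-1}$. By (C1), the third contributes at most $\Lambda\sqrt{\mu_i}\,a_{i-1}^2=\sqrt2\Lambda\sqrt\mu\,a_{i-1}$. Therefore
$$\|P_{\le j}(T[X,X']-T[X_{\le j},X'_{\le j}])\|\le C\Lambda\sqrt\mu=C\Lambda\sqrt{\mu_j}\,a_j .$$
Using (C1) again, together with $\|X_{>i}\|,\|X'_{>i}\|\le a_i$, we get for $m\le i\le j$
$$\|P_{\le j}T[X,X']\|\le C\Lambda\sqrt{\mu_j},\qquad \|P_{\le j}(T[X,X']-T[X_{\le i},X'_{\le i}])\|\le C\Lambda\sqrt{\mu_j}\,a_i . \tag{11}$$

Let $Z=K_t^{-1}T[X,X']$ and $\eta=\Lambda\bar\kappa/\sqrt\mu$. By (10) and (11), $\|Z_{\le m}\|\le C\eta$ and $\|Z_j\|\le C\eta a_j$ for $j>m$. This bounds the first two terms in (8).

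For the last term, fix $h\ge m$. For $j>h$ let $i=\lfloor(h+j)/2\rfloor$, so that $h\le i<j$. Write
$$Z_j=K_0^{-1}P_jT[X_{\le i},X'_{\le i}]+Z_j',$$
where
$$Z_j'=K_0^{-1}P_j\big(T[X,X']-T[X_{\le i},X'_{\le i}]\big)+(K_t^{-1}-K_0^{-1})P_jT[X,X'].$$
By (10) and (11), $\|Z_j'\|\le C\Lambda\bar\kappa a_i/\sqrt{\mu_j}$. We apply (C2) to the first part of $Z_j$ and (9) to $Z_j'$. As $a_i\le2^{(h-i)/2}$, this gives
$$[Z_j]_h\le\Lambda^2\big(\bar\kappa2^{(i-j)/4}+\pi_j+C\bar\kappa2^{(h-i)/2}\big).$$
Both $j-i$ and $i-h$ are at least $(j-h-1)/2$. Summing over $j>h$ yields $[Z_{>h}]_h\le C\Lambda^2\bar\kappa=C\eta\Lambda\sqrt\mu$. □

By (3), $\|G(X,Z)\|\le\gamma\|X\|^2(\|Z\|+2\|X\|)$. So Lemma 1(a) and Lemma 2 imply
$$|K_t^{-1}\Psi(X,Z)|_t\le C\bar\kappa\left(\frac{\Lambda|X|_t}{\sqrt\mu}+\frac{\gamma|X|_t^2}{\mu}\right)(|X|_t+|Z|_t). \tag{12}$$
Also by (3), $G$ is Lipschitz-continuous with constant $C\gamma\rho^2$ on the set where $\|X\|,\|Z\|\le\rho$. Hence, if $X,Z,\tilde X,\tilde Z$ all have $|\cdot|_t$-norm at most $\rho$, then
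$$|K_t^{-1}(\Psi(\tilde X,\tilde Z)-\Psi(X,Z))|_t\le C\bar\kappa\left(\frac{\Lambda\rho}{\sqrt\mu}+\frac{\gamma\rho^2}{\mu}\right)(|\tilde X-X|_t+|\tilde Z-Z|_t). \tag{13}$$

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $J$ be nonsingular, let (C1) and (C2) hold, and suppose that*
$$\bar\kappa(\Lambda\Delta+\gamma\Delta^2)\le c,\qquad\sigma_0\ge\bar\kappa^{-2}.$$
*Then the iterates of Algorithm 1 satisfy*
$$\|z^k-\bar z\|\le C\Delta\min\{1,\bar\kappa\sqrt{\sigma_k}\}^{1/2}\qquad\text{for all }k .$$

*Proof* Let $C_0\ge1$ bound the constants in Lemma 1(b) and in (12). We prove by induction that at iteration $k$, with $t=\sqrt{\sigma_k}$,
$$|X|_t\le\rho:=12C_0\Delta\sqrt\mu .$$
For $k=0$ we have $\mu=1$ and $|X|_t=\|Y\|\le\sqrt2\Delta$.

Suppose the claim holds at iteration $k$. By (7), Lemma 1(b) and (12),
$$|Z|_t\le C_0\Delta\sqrt\mu+\vartheta(\rho+|Z|_t),\qquad \vartheta=C_0\bar\kappa(12C_0\Lambda\Delta+144C_0^2\gamma\Delta^2).$$
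Choose $c$ so that $\vartheta\le1/14$. Then $|Z|_t\le2C_0\Delta\sqrt\mu$, and Lemma 1(c) gives $|(u^+,0)|_{t/2}\le8C_0\Delta\sqrt\mu$. The next value of $\mu$ is at least $\mu/2$, and $8\sqrt2<12$. This completes the induction. □

## 5 Equations with random singular vectors

We use the standard estimate for spherical caps [6]. If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $a$ is fixed, then
$$\mathbb P\big(|\langle a,\xi\rangle|>x\|a\|/\sqrt d\big)\le2e^{-x^2/2}\qquad\text{for all }x>0. \tag{14}$$
We also need the usual net argument.

**Lemma 3** *Let $\mathcal F$ be a random multilinear form of order at most 4 on Euclidean spaces of dimension at most $d$. Suppose that $\mathbb P(|\mathcal F|>xb)\le2e^{-x^2/2}$ for all $x>0$ and any fixed unit arguments. Then for every $\omega\ge1$,*
$$\mathbb P\big(\|\mathcal F\|>10b\sqrt{\omega d}\big)\le2e^{-\omega d}.$$

*Proof* Each unit sphere has a $1/8$-net of at most $17^d$ points, and $\|\mathcal F\|$ is at most twice the maximum of $|\mathcal F|$ over the product of these nets. Apply the union bound with $x=5\sqrt{\omega d}$. □

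**Proposition 3** *Let $0<s_1\le\dots\le s_p$, $B$ and $z^0$ be fixed, with $\delta=\|z^0-\bar z\|>0$. Let $J=U\operatorname{diag}(s_1,\dots,s_p)V^\top$, where $U$ and $V$ are independent and uniformly distributed on the orthogonal group. Then for any $\omega\ge1$ and $\bar\kappa\ge\kappa$, conditions (C1) and (C2) hold with*
$$\Lambda=C\sqrt\omega\,\beta,\qquad\Delta=C\sqrt\omega\,\delta,\qquad\pi_j=0,$$
*with probability at least $1-Ce^{-\omega}$.*

*Proof* Parametrize $E_j$ and $F_j$ by coordinates in the singular bases. Apply (14) and Lemma 3 with $d=2^j$ to the form $\langle z^0,u\rangle$ and, conditionally on $V$, to the form $\langle w,B[u,u']\rangle$. With probability at least $1-Ce^{-\omega}$, for all $j$ and all unit $u,u'\in E_j$, $w\in F_j$,
$$|\langle z^0,u\rangle|\le10\delta\sqrt{\omega\mu_j},\qquad|\langle w,B[u,u']\rangle|\le10\beta\sqrt{\omega\mu_j}. \tag{15}$$
This gives (C1). Since $\mu_j\|K_0^{-1}P_j\|\le2\kappa$, it also gives (C2) for $j=i+1$, after $C$ is enlarged.

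Now let $j\ge i+2$ and $P_j\ne0$, so that $2^i<p/2$. Let $Q_j$ be the orthogonal projector onto $F_j\cap F_{j-1}^\perp$. For $u,u'\in E_i$ set
$$\xi(u,u')=J^{-1}Q_jB[u,u']=\sum_{2^{j-1}<r\le\min\{2^j,p\}}s_r^{-1}\langle w_r,B[u,u']\rangle v_r .$$
We have $K_0^{-1}(u,w)=(J^{-1}w,J^{-\top}u)$. So the first expression in (C2) has the form $\langle z^0,\xi(u,u')\rangle$. The second is a sum of four terms of the form $\langle w,B[u'',\xi(u,u')]\rangle$, with $w\in F_i$ and $u''\in E_i$.

Condition on $U$ and on $v_1,\dots,v_{2^i}$. This fixes the coefficients in the sum above, and hence the number $\varrho=\max\|\xi(u,u')\|$, the maximum being over unit $u,u'\in E_i$. Each vector $\xi(u,u')$ is then uniform on a sphere in $E_i^\perp$, a space of dimension at least $p/2$. By (14), Lemma 3 applies to the two forms with $d=2^i$, and with $b=\delta\varrho\sqrt{2/p}$ and $b=\beta\varrho\sqrt{2/p}$, respectively.

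We use that lemma with $\omega(j-i)$ in place of $\omega$. The failure probabilities then sum over all $i<j$ to at most $Ce^{-\omega}$. On the event (15) we have $\varrho\le20\kappa\beta\sqrt{\omega/\mu_j}$. So the norms of the two forms are at most $\delta$ and $\beta$, respectively, times
$$C\omega\beta\kappa\sqrt{(j-i)2^{i-j}}\le C\omega\beta\kappa\,2^{(i-j)/4}.$$
This is (C2). □

Taking $\omega=C\log(1/\varepsilon)$ and applying Theorem 1, we obtain the main result.

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Under the assumptions of Proposition 3, let $\varepsilon\in(0,1/2)$, $\bar\kappa\ge\kappa$, $\sigma_0\ge\bar\kappa^{-2}$, and*
$$\bar\kappa(\beta\delta+\gamma\delta^2)\le c/\log(1/\varepsilon).$$
*Then with probability at least $1-\varepsilon$, Algorithm 1 converges to $\bar z$, and for all $k$*
$$\|z^k-\bar z\|\le C\delta\big(\log(1/\varepsilon)\min\{1,\,2^{-k}\bar\kappa\sqrt{\sigma_0}\}\big)^{1/2}. \tag{16}$$

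A Gaussian matrix is distributed as in Proposition 3, conditionally on its singular values. These are described by the next lemma.

**Lemma 4** *For every $\varepsilon>0$ there is $\bar\kappa\ge1$, independent of $p$, such that a Gaussian $J$ satisfies*
$$\frac{i}{\bar\kappa p}\le s_i\le\frac{\bar\kappa i}{p}\qquad\text{for all }i, \tag{17}$$
*with probability at least $1-\varepsilon$.*

*Proof* Szarek [18] proved that for $i\le p/2$, the inequalities $ci/p\le s_i\le Ci/p$ fail with probability at most $Ce^{-ci^2}$. Thus they hold for all $i_0\le i\le p/2$ with probability at least $1-\varepsilon/2$, where $i_0$ depends only on $\varepsilon$. The other indices are covered by the monotonicity of $s_i$, the bound $\mathbb P(s_1\le x/p)\le2.35x$ from [17], and the bound on $\|J\|$ from Lemma 3. □

**Corollary 1** *For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $J$ be Gaussian, let $B$, $R$ and $z^0$ be fixed, and let $\delta=\|z^0-\bar z\|$ satisfy $\beta\delta+\gamma\delta^2\le c$. Then with probability at least $1-\varepsilon$, Algorithm 1 with $\sigma_0=1$ gives*
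$$\|z^k-\bar z\|\le C2^{-k/2}\delta\qquad\text{for all }k.$$

Corollary 1 covers the equations of Proposition 1, on which the Newton method misses $\bar z$. By Proposition 2, for $\varepsilon<1/2$ no method admits a radius that grows with $p$.

*Remark 2* The linear rate is needed only for $O(\log p)$ iterations. In the setting of Corollary 1, after $2\log_2p+C$ iterations the error $u=z^k-\bar z$ satisfies $\|u\|\le\delta/p$. Then $\beta\|u\|+\gamma\|u\|^2\le c/p\le c\bar\kappa s_1$. For small $c$, the classical theory applies from this point, and the Newton method converges to $\bar z$ quadratically.

*Remark 3* The ball in Corollary 1 may contain very many other solutions. Let $R=0$ and $B[u,u]=(\langle G_iu,u\rangle)_{i=1}^p$, where $J,G_1,\dots,G_p$ are independent Gaussian matrices. By Lemma 3, $\|B\|\le10$ with probability at least $1-2e^{-p}$.

At distance $r$ from $\bar z$, each component of $\sqrt p\,\Phi$ has variance $r^2+r^4$. Given that it vanishes, its tangential derivatives and its radial derivative are independent and centered, with variances $1+2r^2$ and $r^2/(1+r^2)$, respectively. By the Kac–Rice formula [4], the expected number of other solutions within distance $\delta$ is
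$$\frac{2\,\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2)}\int_0^\delta\left(\frac{1+2r^2}{1+r^2}\right)^{(p-1)/2}\frac{dr}{1+r^2}.$$
For every fixed $\delta>0$, this grows exponentially in $p$.

## 6 The usual Levenberg–Marquardt method

When the center moves, errors made at early iterations are carried forward. We must show that they do not concentrate on the directions with the smallest singular values. The radius obtained below depends on the required relative accuracy, but not on the dimension.

**Theorem 3** *For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $J$ be Gaussian, let $B$, $R$ and $z^0$ be fixed, and let $\bar k\ge2$ be an integer. Suppose that $\delta=\|z^0-\bar z\|$ satisfies*
$$\beta\delta+\gamma\delta^2\le\frac{c}{\bar k\sqrt{\log\bar k}}.$$
*Then with probability at least $1-\varepsilon$, the usual method with $\sigma_k=4^{-k}$ gives $\|z^k-\bar z\|\le C2^{-k/2}\delta$ for all $k\le\bar k$.*

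*Proof* Constants in this proof may depend on $\varepsilon$. With probability at least $1-\varepsilon/2$, conditions (17), (C1) and (C2) hold with $\Lambda=C\beta$ and $\Delta=C\delta$. We work on this event.

Put $\eta=\Lambda\Delta+\gamma\Delta^2$ and $t_k=2^{-k}$. For $t=t_k$ we have $t\le\mu\le\bar\kappa t$. By (7),
$$Z^k=t_kK_{t_k}^{-1}X^k+N^k,\qquad N^k=K_{t_k}^{-1}\Psi(X^k,Z^k), \tag{18}$$
and $X^{k+1}$ is obtained from $Z^k$ by setting its second component to zero. We prove by induction that for $k<\bar k$,
$$\varphi(N^k)\le\Delta/\bar k,\qquad|N^k|_{t_k}\le\Delta\sqrt{t_k}. \tag{19}$$

Assume (19) for all indices less than $k$, and let $i\le k$. The operator $tK_t^{-1}$ does not increase $\varphi$, so $\varphi(X^i)\le2\Delta$. By (18) and Lemma 1(b), $\|X^i\|\le C\Delta\sqrt{t_i}$. For $k=\bar k$, this is the assertion of the theorem. Next, Lemma 1(a) and (c) give $|X^i|_{t_i}\le C\Delta\sqrt{t_i}$. Then (12) and (18) yield, for small $\eta$,
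$$|Z^i|_{t_i}\le C\Delta\sqrt{t_i},\qquad|N^i|_{t_i}\le C\eta\Delta\sqrt{t_i}. \tag{20}$$
It remains to estimate $\varphi(N^k)$.

We do this by comparison with auxiliary runs. Let $c_1>0$ be a small constant, and consider any $j\ge0$ with $\mu_j\le c_1t_k$. Run the same method from $z^0$, with $s_1,\dots,s_{2^j}$ replaced by zero in $J$, and mark its iterates by tildes. They satisfy (18), with the original operator $K_t$ and with the additional term $K_t^{-1}K_0\tilde Z^i_{\le j}$ in the right-hand side. By (17) and Lemma 1(a), this term has $|\cdot|_{t_i}$-norm at most $C\mu_j\|\tilde Z^i\|/t_i$. For $i\le k$ set
$$e_i=\|\tilde X^i-X^i\|,\qquad D_i=|\tilde X^i-X^i|_{t_i},\qquad b_i=\Delta\mu_j/\sqrt{t_i}.$$

As long as $D_i\le\Delta\sqrt{t_i}$, the argument for (20) gives $|\tilde Z^i|_{t_i}\le C\Delta\sqrt{t_i}$, provided $c_1$ is small. Subtracting the two iterations and using (13), we get
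$$|\tilde Z^i-Z^i|_{t_i}\le C(e_i+\eta D_i+b_i),\qquad|\tilde N^i-N^i|_{t_i}\le C\eta(D_i+b_i).$$
Since $\|tK_t^{-1}\|\le1$, it follows that for some constant $C_1\ge1$,
$$e_{i+1}\le e_i+C_1(\eta D_i+b_i),\qquad D_{i+1}\le C_1(e_i+\eta D_i+b_i).$$
Thus $\zeta_i=e_i+2C_1\eta D_i$ satisfies $\zeta_0=0$ and $\zeta_{i+1}\le(1+C\eta)\zeta_i+Cb_i$.

As $\eta\bar k\le1$ and $b_i$ grows geometrically, we obtain $\zeta_i\le Cb_i$ and $D_{i+1}\le Cb_i\le Cc_1\Delta\sqrt{t_i}$. We now fix $c_1$ so small that the bound $D_i\le\Delta\sqrt{t_i}$ is preserved. Consequently,
$$\|\tilde N^k-N^k\|\le C\eta\Delta\mu_j/\sqrt{t_k}. \tag{21}$$

Write $t=t_k$, and let $j_*$ be the largest admissible $j$. If $h>j_*$, or if there is no admissible $j$, then $\mu_h>c_1t$. In that case (20) gives $\|N^k_{\le h}\|\le C\eta\Delta\sqrt{\mu_h}$. So let $h\le j_*$.

Denote $\Psi(X^k,Z^k)$ by $\Psi$, and its counterpart in the $j$-th auxiliary run by $\Psi^j$. Set $\Theta^j=(\Psi^j-\Psi^{j+1})_{\le j}$ for $j<j_*$, and $\Theta^{j_*}=\Psi^{j_*}_{\le j_*}$. Then
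$$\Psi_{\le h}=(\Psi-\Psi^h)_{\le h}+\sum_{j=h}^{j_*}\Theta^j_{\le h}.$$
By (17), $\|K_tP_{\le j_*}\|\le Ct$. Hence (20) and (21) give
$$\|(\Psi-\Psi^h)_{\le h}\|\le C\eta\Delta\mu_h\sqrt t,\qquad\|\Theta^j\|\le C\eta\Delta\mu_j\sqrt t .$$

The vector $\Theta^j$ is defined for every $J$. It is determined by the singular values and by the singular vectors with indices greater than $2^j$. Given these, the remaining singular vectors form uniformly random bases of $E_j$ and $F_j$. By (14) and Lemma 3, the inequalities
$$\|\Theta^j_{\le h}\|\le C\sqrt{\omega(j_*-j+1)\mu_h/\mu_j}\ \|\Theta^j\|$$
hold for all $h\le j\le j_*$ and all $k<\bar k$, except with probability $C\bar ke^{-\omega}$. This is at most $\varepsilon/2$ for $\omega=C\log\bar k$, and we exclude that event from the outset.

Since $\sum_{j\le j_*}\sqrt{(j_*-j+1)\mu_j}\le C\sqrt t$, we conclude that
$$\|N^k_{\le h}\|\le\|\Psi_{\le h}\|/t\le C\eta\Delta\sqrt{\omega\mu_h}.$$
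Therefore $\varphi(N^k)\le C\eta\Delta\sqrt{\log\bar k}$. Together with (20), this gives (19) when $c$ is small. □

Take $\bar k=\lceil2\log_2p+C\rceil$ and recall Remark 2. For fixed $\beta$ and $\gamma$, the usual method reaches the region of quadratic convergence from distances of order $1/(\log p\sqrt{\log\log p})$. We do not know whether this loss relative to Corollary 1 is necessary.

## 7 Randomly generated optimization problems

We now turn to the problem
$$\text{minimize}\ \ \tfrac12\langle Hx,x\rangle\qquad\text{subject to}\ \ Ax+\tfrac12\big(\langle B_ix,x\rangle\big)_{i=1}^l=0, \tag{22}$$
where $x\in\mathbb R^n$, $H$ is symmetric, and $A$ is an $l\times n$ matrix. Let $p=n+l$. We take $B_i=(G_i+G_i^\top)/\sqrt{2p}$, where the $G_i$ are independent $n\times n$ matrices with independent standard normal entries. The point $\bar x=0$ is stationary, and its set of Lagrange multipliers is $\ker A^\top$.

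With $z=(x,\lambda)$, the Lagrange system has the form (2) with $\bar z=0$, $R=0$, and
$$J=\begin{pmatrix}H&A^\top\\A&0\end{pmatrix},\qquad B[z,z]=\Big(\sum_i\lambda_iB_ix,\ \tfrac12\big(\langle B_ix,x\rangle\big)_{i=1}^l\Big).$$
For fixed unit arguments, $\langle B[z_1,z_2],z_3\rangle$ is a centered normal variable with standard deviation at most $3/\sqrt p$. So Lemma 3 applies to this form with $b=3/\sqrt p$. Until Corollary 2, the matrices $H$ and $A$ are fixed.

**Theorem 4** *Let $J$ be nonsingular, $\bar\kappa\ge5\kappa_1$, $\sigma_0\ge\bar\kappa^{-2}$, and $\varepsilon\in(0,1/2)$. Let $z^0$ be uniform in the cube $[-\delta/\sqrt p,\delta/\sqrt p]^p$. If $\bar\kappa\delta\le c/\log(1/\varepsilon)$, then Algorithm 1 satisfies (16) with probability at least $1-\varepsilon$.*

*Proof* By the Hoeffding inequality, Lemma 3 applies to $\langle z^0,\cdot\rangle$ with $b=\delta/\sqrt p$. As in (15), condition (C1) holds with $\Lambda=C\sqrt\omega$ and $\Delta=C\sqrt\omega\,\delta$, with probability at least $1-Ce^{-\omega}$. It remains to use Remark 1 and Theorem 1. □

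Suppose now that the constraints are degenerate, so that $\nu=l-\operatorname{rank}A>0$. Then $\mathcal N=\{0\}\times\ker A^\top$ consists of solutions of the Lagrange system. It may contain critical multipliers, at which the Lipschitzian error bound fails and which can attract Newton-type iterates [11]. We do not assume that the multiplier $0$ is noncritical.

We assume that for some $\Gamma\ge1$ and $\tau>0$,
$$\|H\|\le\Gamma,\qquad\text{the nonzero singular values of }A\text{ lie in }[1/\Gamma,\Gamma],\qquad\tau\le1/(8\Gamma^3). \tag{23}$$
Let $E(\tau)$ be the span of the eigenvectors of $J$ in $\mathcal N^\perp$ with eigenvalues in $[-\tau,\tau]$. Let $\hat H$ be the reduced Hessian, that is, the compression of $H$ to $\ker A$.

**Lemma 5** *Under (23), every $e=(x,\lambda)\in E(\tau)$ satisfies $\|e\|\le4\Gamma^2\|x\|$. Moreover, $\hat H$ has at least $\dim E(\tau)$ eigenvalues in $[-16\Gamma^4\tau,16\Gamma^4\tau]$.*

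*Proof* We have $\lambda\in\operatorname{im}A$ and $\|Hx+A^\top\lambda\|\le\tau\|e\|$. Hence $\|\lambda\|\le\Gamma\tau\|e\|+\Gamma^2\|x\|$, which gives the first claim.

Let $\hat x$ be the projection of $x$ onto $\ker A$. Since $\|Ax\|\le\tau\|e\|$, we get $\|x-\hat x\|\le\Gamma\tau\|e\|\le\|x\|/2$. Thus $\|e\|\le8\Gamma^2\|\hat x\|$, and the mapping $e\mapsto\hat x$ is injective. Also,
$$\|\hat H\hat x\|\le(1+\Gamma^2)\tau\|e\|\le16\Gamma^4\tau\|\hat x\| .$$
The second claim follows by the minimax principle for $\hat H^2$. □

**Theorem 5** *For every $\Gamma\ge1$ there is $c_0>0$ with the following property. Assume (23), $\nu\ge\alpha p$ for some $\alpha>0$, and $\dim E(\tau)\le c_0\nu$. There are $\delta>0$ and $\vartheta\in(0,1)$, depending only on $\alpha$, $\Gamma$ and $\tau$, such that the following holds with probability at least $1-Ce^{-c_0\nu}$.*

*For every $z^0$ with $\|z^0\|\le\delta$, the usual method with $\sigma_k=60\|\Phi(z^k)\|$ converges to a point of $\mathcal N$ (or stops at one), and*
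$$\|\Phi(z^{k+1})\|\le\vartheta\|\Phi(z^k)\|\qquad\text{for all }k .$$

*Proof* Let $\Pi$ and $P$ be the orthogonal projectors onto $\mathcal N$ and $E(\tau)$, and let $P'=I-\Pi-P$. Put $\chi=\sqrt{\nu/p}/(64\Gamma^4)$. We first show that, with the stated probability,
$$\|B\|\le30,\qquad\|PB[e,e]\|\le\tfrac18\chi\|e\|^2,\qquad\|\Pi B[e,e]\|\ge\chi\|e\|^2\qquad\forall\,e\in E(\tau). \tag{24}$$
The first two bounds follow from Lemma 3 with $d=p$ and $d=c_0\nu$, if $c_0$ is small.

For the third, let $Q[x,x']$ be the projection of $(\langle B_ix,x'\rangle)_{i=1}^l$ onto $\ker A^\top$, where $x$ and $x'$ range over the primal parts of vectors in $E(\tau)$. By Lemma 3, $\|Q\|\le15\sqrt{\nu/p}$ except with probability $2e^{-\nu}$. For a fixed unit $x$, the variable $p\|Q[x,x]\|^2/2$ is chi-squared with $\nu$ degrees of freedom. So $\|Q[x,x]\|\ge\sqrt{\nu/p}$ except with probability $e^{-\nu/16}$.

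A union bound over a $1/60$-net of at most $121^{c_0\nu}$ points gives $\|Q[x,x]\|\ge\sqrt{\nu/p}\,\|x\|^2/2$ for all such $x$. Since $\|\Pi B[e,e]\|=\|Q[x,x]\|/2$, Lemma 5 completes the proof of (24).

Set $\rho=\tau\chi/(2\cdot10^5)$. Consider $z=y+e$ with $\|z\|\le\rho$, $y\in\mathcal N$ and $e\perp\mathcal N$, and write $\Phi=\Phi(z)$. We claim that there is a vector $v$ such that
$$\langle\Phi,\Phi'(z)v\rangle\ge\tfrac12\|\Phi\|^2,\qquad\|\Phi'(z)v\|\le3\|\Phi\|,\qquad\|v\|^2\le4\|e\|^2\le5\|\Phi\|/\chi. \tag{25}$$
The primal part of $y$ is zero, and therefore
$$\Phi=Je+2B[y,e]+B[e,e],\qquad\Pi\Phi=\Pi B[e,e],\qquad\Phi'(z)e=\Phi+B[e,e].$$

Suppose first that $\|P'e\|>10^{-3}\chi\|e\|$. Then $\|Je\|\ge200\rho\|e\|$, so $\|\Phi\|\ge110\rho\|e\|\ge110\|e\|^2$. In this case (25) holds with $v=e$.

Otherwise $\|B[e,e]-B[Pe,Pe]\|\le0.06\chi\|e\|^2$, and (24) gives
$$\|\Phi\|\ge\|\Pi\Phi\|\ge0.9\chi\|e\|^2,\qquad\|PB[e,e]\|\le\|\Phi\|/4 .$$
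Let $v'\in\operatorname{im}P'$ solve $Jv'=P'B[e,e]$. Then $\|v'\|\le30\|e\|^2/\tau\le\|e\|$. For $v=e-v'$ we have
$$\Phi'(z)v=\Phi+\Pi\Phi+PB[e,e]-2B[z,v'].$$
The last term has norm at most $1800\rho\|e\|^2/\tau\le\|\Phi\|/4$. Since $\langle\Phi,\Pi\Phi\rangle\ge0$, we obtain (25) again.

Now let $\Phi\ne0$, and let $d$ be the step from $z$. It minimizes
$$\psi(d)=\|\Phi+\Phi'(z)d\|^2+60\|\Phi\|\|d\|^2 .$$
By (25), with $\zeta=(18+600/\chi)^{-1}$, we have $\psi(d)\le\psi(-\zeta v)\le(1-\zeta/2)\|\Phi\|^2$. We now use the standard majorization of the residual (cf. [14, 16]):
$$\|\Phi(z+d)\|\le\|\Phi+\Phi'(z)d\|+30\|d\|^2\le\frac{\|\Phi\|^2+\psi(d)}{2\|\Phi\|}\le(1-\zeta/4)\|\Phi\|.$$
Also $\|d\|^2\le\|\Phi\|/60$.

Thus, while the iterates remain in the ball of radius $\rho$, the total length of the steps is at most $2\|\Phi(z^0)\|^{1/2}/\zeta$. For $\delta\le1$ we have $\|\Phi(z^0)\|\le(2\Gamma+30)\delta$. The numbers $\rho$ and $\zeta$ are bounded below in terms of $\alpha$, $\Gamma$ and $\tau$. So, for a suitable $\delta$, the iterates never leave that ball, and they converge. By the last inequality in (25), the limit belongs to $\mathcal N$. □

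When the objective function is random as well, the spectral assumptions of Theorems 4 and 5 hold with high probability.

**Corollary 2** *Let $H$ be an independent copy of $B_1$, let the nonzero singular values of $A$ lie in $[1/\Gamma,\Gamma]$, and let $\varepsilon,\alpha>0$. The following hold with constants depending only on $\Gamma$, $\varepsilon$ and $\alpha$.*

*(i) If $\operatorname{rank}A=l$ and $\delta\le c/\log p$, then Algorithm 1 with $\sigma_0=1$, started as in Theorem 4, converges to $\bar z$ with probability at least $1-\varepsilon$.*

*(ii) If $l-\operatorname{rank}A\ge\alpha p$, then the conclusion of Theorem 5 holds with probability at least $1-\varepsilon-Ce^{-cp}$, with $\delta$ and $\vartheta$ independent of the dimensions.*

*Proof* By Lemma 3, after enlarging $\Gamma$, the event $\Omega=\{\|H\|\le\Gamma\}$ has probability at least $1-\varepsilon/3$. We use the Wegner estimate [2]: a $d\times d$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variances $1/d$, has on average at most $Cd|I|$ eigenvalues in any interval $I$. Applying it to a multiple of $\hat H$ and using Lemma 5, we get
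$$\mathbb E\big[\mathbf 1_\Omega\dim E(\tau)\big]\le Cp\tau\qquad\text{for }\tau\le\tau_0:=1/(8\Gamma^3).$$
Item (ii) now follows from Theorem 5 and the Markov inequality, with $\tau$ small enough.

In case (i), the same estimate shows that the part of $\Omega$ on which $s_1\le c/p$ has probability at most $\varepsilon/3$. On the rest of $\Omega$,
$$\kappa_1\le\frac1{\tau_0}+\frac1p\int_{c/p}^{\tau_0}\frac{\dim E(\tau)}{\tau^2}\,d\tau .$$
The expectation of the right-hand side over $\Omega$ is at most $C\log p$. By the Markov inequality, Theorem 4 applies with $\bar\kappa=C\log p$. □

Two questions remain open. One is whether the radius in Theorem 5 can be made independent of $\alpha$ for random starting points. The other is whether results of this kind hold for the rule $\sigma_k=\|\Phi(z^k)\|^2$.
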